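\documentclass[final,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofnow}{\noindent{\bf Proof: }}
\newcommand{\eproof}{\hfill\rule{2mm}{2mm}\medskip}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{ass}{\bf Assumption}[section]
\newtheorem{remark}{\bf Remark}[section]

\begin{document}

\title{Synchronization of Power Systems and Kuramoto Oscillators: A Short Proof of the Zhu--Hill Line Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Hill gave an algebraic condition under which a first-order power network, or non-uniform Kuramoto model, remains cohesive across its lines despite time-varying power disturbances. The network is connected, and its line angles at the operating point are below $\pi/2$. We give a short proof of this theorem with all its constants. One scalar area estimate confines the relevant energy sublevel sets to the region where the coupling is increasing. There, one application of the Cauchy--Schwarz inequality shows that the energy decreases until it reaches the stated ultimate level. The proof covers a range of parameters that the original argument omits, and it lowers the critical value by more than the ratio of the largest to the smallest line weight. For networks with at least three buses, we also recover their all-pairs criterion, with one auxiliary bound corrected, and both of their estimates of the region of attraction.
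\end{abstract}

\section{Introduction}
A power network operates normally only while its bus angles stay close to their scheduled relative positions. Faults displace the angles, and fluctuating generation and demand keep them moving. Transient stability analysis asks which displacements and fluctuations the network can tolerate. Energy function methods answer by exhibiting sublevel sets that trajectories cannot leave. For network-preserving models, they go back to Bergen and Hill \cite{BH}.

For overdamped generators and droop-controlled inverters, the angle dynamics form a non-uniform Kuramoto model. Jadbabaie, Motee and Barahona \cite{JMB} analyzed Kuramoto networks by writing the coupling as a Laplacian with sinc weights. D\"orfler and Bullo \cite{DB} used a weighted quadratic function to bound all pairwise angle differences in terms of the algebraic connectivity. For constant power injections, Jafarpour and Bullo \cite{JB} obtained conditions for a stable synchronous state by projecting onto the cutset space.

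Zhu and Hill \cite{ZH}, continuing \cite{ZH2}, allowed time-varying disturbances and gave two criteria. Criterion~I \cite[Theorem 5.1]{ZH} adapts the all-pairs condition of \cite{DB}. Criterion~II \cite[Theorem 5.2]{ZH} concerns their new notion of cohesiveness, which involves only physical lines, and we regard it as their main theorem. Its proof uses region-parametrized Lyapunov functions, an iteration over shrinking regions, and an eigenvalue inequality for matrix products applied to a state-dependent matrix. We know of no other approach to this theorem.\footnote{Theorem numbers and comments refer to the arXiv text \cite{ZH}. We have not compared it with the later article \cite{ZH3}.}

This paper proves Criterion~II without these tools. First, we show that all the sublevel sets in the theorem lie where the line angles are below $\pi/2$, so a single region suffices. Second, we project the coupling vector onto one fixed subspace, so only the constant matrix in the statement is needed. The theorem then follows from the textbook trapping argument. Third, we observe that the same proof works under a weaker condition. For completeness we include Criterion~I, for at least three buses and with one bound corrected, by the calculation of \cite{DB,ZH}.

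The energy functions, the sector bound and the constants are those of \cite{ZH}. Our projection is the orthogonal one with the same kernel as the oblique projection of \cite{JB}. Comparing the size of a gradient with that of a disturbance is a standard approach to perturbed gradient flows; see Sontag \cite{S} and Cui, Jiang and Sontag \cite{CJS}. No result from these papers is assumed below.

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:tools} collects the elementary facts we need. The criteria are proved in Section~\ref{sec:sync} and specialized to zero disturbance in Section~\ref{sec:roa}. Section~\ref{sec:num} revisits a numerical example, and Section~\ref{sec:end} concludes.

\textbf{\textit{Notations.}} We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $e_n$ for the all-ones vector, and $\sinc u=(\sin u)/u$, with $\sinc0=1$. The network is a connected undirected graph on $n\ge2$ buses with line weights $a_{ij}>0$, and $a_{ij}=0$ for non-adjacent buses. Its oriented incidence matrix is $B$, and that of the complete graph is $B_c$. The diagonal matrix of line weights is $A$, with extreme diagonal entries $a_{\min}$ and $a_{\max}$, and $\rho=a_{\max}/a_{\min}$. The second smallest eigenvalue of $L=BAB\T$ is $\lambda_2$.

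\section{System Model and Problem Formulation}\label{sec:model}
Let $D=\diag(d_1,\dots,d_n)$ with $d_i>0$. The bus angles obey
\[
D\dot\theta=p_o+p(t)-BA\sin(B\T\theta),\qquad t\ge t_0,
\]
where $p_o=BA\sin(B\T\theta_o)$ is the power scheduled at an operating point $\theta_o$. The disturbance $p$ is measurable and locally bounded, and time derivatives are understood almost everywhere. Put
\[
\delta=\theta-\theta_o,\quad x=B\T\delta,\quad x_c=B_c\T\delta,\quad \phi=B\T\theta_o .
\]
The vectors $x$ and $x_c$ are called $\delta_l$ and $\delta_c$ in \cite{ZH}. The dynamics become
\begin{equation}\label{eq:sys}
D\dot\delta=p-BAh(x),\qquad h(x)=\sin(x+\phi)-\sin\phi .
\end{equation}
Since $h$ is globally Lipschitz, solutions exist for all $t\ge t_0$. Let $\bar\delta_l=\|\phi\|_\infty$ and $\bar\delta_c=\|B_c\T\theta_o\|_\infty$. As in \cite{ZH}, the following assumption holds throughout.

\begin{ass}\label{ass}
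$\ell:=\pi/2-\bar\delta_l>0$.
\end{ass}

\begin{definition}[\cite{ZH}]
A solution is \emph{pairwise cohesive} if $\sup_t\|x_c\|_\infty<\pi-\bar\delta_c$, and \emph{cohesive across lines} if $\sup_t\|x\|_\infty<\pi-\bar\delta_l$. It is \emph{frequency bounded} if $\dot\delta$ is bounded.
\end{definition}

Synchronization means cohesiveness together with frequency boundedness. For bounded $p$ the latter is automatic, because \eqref{eq:sys} gives
\begin{equation}\label{eq:freq}
d_i|\dot\delta_i|\le|p_i|+2\textstyle\sum_j a_{ij}.
\end{equation}
The problem is therefore to bound the angles.

\section{Regional Stability Analysis}\label{sec:tools}
For $0\le r\le2\ell$, define
\begin{align*}
\kappa(r)&=\sinc(r/2)\cos(r/2+\bar\delta_l),\\
s(r)&=r\kappa(r)=\sin(r+\bar\delta_l)-\sin\bar\delta_l .
\end{align*}
These formulas show that $\kappa$ decreases strictly from $\cos\bar\delta_l\le1$ to $0$, that $s$ increases strictly on $[0,\ell]$, and that $s(2\ell-r)=s(r)$. The $k$th entry of $h(x)$ is $x_k\sinc(x_k/2)\cos(x_k/2+\phi_k)$. Hence, whenever $\|x\|_\infty\le r\le2\ell$,
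\begin{equation}\label{eq:sector}
\kappa(r)\,x\T Ax\le x\T Ah(x)\le x\T Ax .
\end{equation}

The first lemma, a form of \cite[Lemma 5.1]{ZH}, identifies the constants in Criterion~II.

\begin{lemma}\label{lem:peak}
For $m>0$, the function $r\kappa^m(r)$ on $[0,2\ell]$ increases strictly from $0$ to its maximum and then decreases strictly to $0$. The maximizer is the unique root in $(0,2\ell)$ of
\begin{equation}\label{eq:peak}
m\cos(r+\bar\delta_l)=(m-1)\kappa(r).
\end{equation}
\end{lemma}

Let $\gamma^*$ and $\gamma_s$ be the maximizers for $m=5/2$ and $m=1/2$, respectively. The sign of the cosine in \eqref{eq:peak} gives
\[
0<\gamma^*<\ell<\gamma_s<2\ell .
\]

Sublevel sets of a function $J$ are taken in the region where \eqref{eq:sector} applies:
\[
\Omega=\{\delta:\|x\|_\infty\le2\ell\},\quad W_J(\chi)=\{\delta\in\Omega:J\le\chi\}.
\]
In \cite{ZH} the energy functions are restricted to Euclidean balls instead. The proofs below show that using the ball of radius $2\ell$ would give the same sets. We say that a solution is \emph{ultimately} in a set if it stays there from some finite time on. The second lemma is the usual trapping argument, cf.\ \cite[Section 4.8]{K}.

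\begin{lemma}\label{lem:trap}
Let $J$ be a $C^1$ function and $F$ a continuous function of $x$, with $\dot J\le-F$ along solutions in $\Omega$. Let $\chi_1\le\chi_2$. Suppose that $W_J(\chi_2)$ lies in the interior of $\Omega$ and that $F>0$ on the band $\{\delta\in\Omega:\chi_1\le J\le\chi_2\}$. Then $W_J(\chi)$ is positively invariant for every $\chi\in[\chi_1,\chi_2]$, and solutions starting in it are ultimately in $W_J(\chi_1)$.
\end{lemma}

Both lemmas are proved in a few lines in the Appendix.

\section{Synchronization and Transient Stability Analysis}\label{sec:sync}
\subsection{Energy Functions}
Let $d=\sum_id_i$, and let $M=\diag\{d_id_j\}_{i<j}$ have extreme diagonal entries $m_{\min}$ and $m_{\max}$. Criteria I and II use, respectively,
\begin{align*}
U&=\frac{x_c\T Mx_c}{2d}=\frac12\,\delta\T\Big(D-\frac{De_ne_n\T D}{d}\Big)\delta,\\
V&=\sum_kA_{kk}\int_0^{x_k}\big(\sin(u+\phi_k)-\sin\phi_k\big)\,du .
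\end{align*}
The network is connected, so $x$ determines $x_c$, and both are functions of $x$. The next two subsections are independent of each other.

\subsection{Synchronization Criterion I}
Put $\rho_d=m_{\max}/m_{\min}$, $w_c=\sup_t\|MB_c\T D^{-1}p(t)\|$ and
\[
\sigma_c(\gamma)=\frac{n\sqrt{\rho_d}\,w_c}{d\,s(\gamma)},\qquad f_c(\gamma)=\frac{m_{\min}\gamma^2}{2d}.
\]

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{ZH}}]\label{thm:I}
Under Assumption~\ref{ass}, let $n\ge3$, $w_c>0$ and $\lambda_2>\sigma_c(\ell)$.
\begin{itemize}
\item[A.] The equation $\sigma_c=\lambda_2$ has two roots, $\gamma_{\min}\in(0,\ell)$ and $\gamma_{\max}=2\ell-\gamma_{\min}$, and $\sigma_c<\lambda_2$ between them.
\item[B.] (Energy) For $f_c(\gamma_{\min})\le\chi\le f_c(\gamma_{\max})$, the set $W_U(\chi)$ is positively invariant, and solutions starting in it are ultimately in $W_U(f_c(\gamma_{\min}))$.
\item[C.] (Angles) These solutions include all those with $\|x_c(t_0)\|\le\gamma_{\max}/\sqrt{\rho_d}$. They ultimately satisfy $\|x_c\|\le\gamma_{\min}$, and from then on they are pairwise cohesive if $\bar\delta_c-\bar\delta_l<\pi/2$.
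\item[D.] (Frequencies) If $p$ is bounded, so is $\dot\delta$.
\end{itemize}
\end{theorem}

\proofnow Statement A follows from the shape of $s$, and D from \eqref{eq:freq}. Since $e_n\T B=0$,
\[
\dot U=-x\T Ah(x)+x_c\T MB_c\T D^{-1}p/d .
\]
Also $x\T Ax=\delta\T L\delta\ge\lambda_2\|x_c\|^2/n$, because $B_cB_c\T=nI-e_ne_n\T$. By \eqref{eq:sector}, $\dot U\le-F$ in $\Omega$, where
\[
F=\|x_c\|\Big(\frac{\lambda_2}{n}\kappa(\|x\|_\infty)\|x_c\|-\frac{w_c}{d}\Big).
\]
Let $U=f_c(\gamma)$ with $0<\gamma\le2\ell$. Then
\begin{equation}\label{eq:Ubounds}
\gamma/\sqrt{\rho_d}\le\|x_c\|\le\gamma .
\end{equation}
As $n\ge3$, at least two entries of $x_c$ are nonzero, so $\|x\|_\infty<\gamma$. Thus $\delta$ is interior to $\Omega$, and
\begin{equation}\label{eq:FI}
\frac{F}{\|x_c\|}>\frac{\lambda_2s(\gamma)}{n\sqrt{\rho_d}}-\frac{w_c}{d}.
\end{equation}
The right side is nonnegative on $[\gamma_{\min},\gamma_{\max}]$, so Lemma~\ref{lem:trap} gives B. Statement C follows from \eqref{eq:Ubounds}, since its extra hypothesis says that $\ell<\pi-\bar\delta_c$. \eproof

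\begin{remark}
Theorem~\ref{thm:I} departs from \cite[Theorem 5.1]{ZH} in two places where that statement fails.

First, it is asserted there that $\gamma_{\max}<\pi-\bar\delta_c$. Take a four-bus path on which $\theta_o$ increases by $\beta\in(0,\pi/4)$ along each line. Then $\gamma_{\max}\to\pi-2\beta$ as $w_c\to0$, whereas $\pi-\bar\delta_c=\pi-3\beta$.

Second, $n=2$ is allowed there. Take $d_1=d_2=a_{12}=1$, $\theta_o=0$ and $p=(1/2,-1/2)\T$. Then $x=\delta_1-\delta_2$ obeys $\dot x=1-2\sin x$. Both $\gamma_{\min}=\pi/6$ and $\gamma_{\max}=5\pi/6$ are equilibria, so attraction fails at the top level. For $n=2$, \eqref{eq:FI} holds with $\ge$, and Lemma~\ref{lem:trap} applies between any two levels strictly inside the interval in B. Hence solutions starting below the top level approach $W_U(f_c(\gamma_{\min}))$ asymptotically. Invariance extends to the two end levels by taking an intersection and the closure of a union.
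\end{remark}

\subsection{Synchronization Criterion II}
Let $\lambda_s$ be the smallest nonzero eigenvalue of
\[
Q=AB\T D^{-1}BA .
\]
Put $w=\sup_t\|AB\T D^{-1}p(t)\|$, $\gamma_r=\gamma_s\sqrt{\kappa(\gamma_s)/\rho}$ and
\[
\sigma(\gamma)=\frac{\rho^{3/2}w}{\gamma\kappa^{5/2}(\gamma)},\qquad f(\gamma)=\frac{a_{\min}}2\gamma^2\kappa(\gamma).
\]
By Lemma~\ref{lem:peak}, $f$ is largest at $\gamma_s$. We now state the main theorem. The case $w=0$ is treated in Section~\ref{sec:roa}.

\begin{theorem}[{\cite[Theorem 5.2]{ZH}}]\label{thm:II}
Under Assumption~\ref{ass}, let $w>0$ and $\lambda_s>\lambda_{cr}:=\sigma(\gamma^*)$.
\begin{itemize}
\item[A.] The equation $\sigma=\lambda_s$ has two roots, $\gamma_{\min}\in(0,\gamma^*)$ and $\gamma_{\max}\in(\gamma^*,2\ell)$, and $\sigma<\lambda_s$ between them.
\item[B.] (Energy) For $f(\gamma_{\min})\le\chi\le f(\gamma_s)$, the set $W_V(\chi)$ is positively invariant. Solutions starting in it are cohesive across lines and are ultimately in $W_V(f(\gamma_{\min}))$.
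\item[C.] (Angles) These solutions include all those with $\|x(t_0)\|\le\gamma_r$, and they ultimately satisfy $\|x\|\le\gamma_{\min}$.
\item[D.] (Frequencies) If $p$ is bounded, so is $\dot\delta$.
\end{itemize}
\end{theorem}

\proofnow Statement A follows from Lemma~\ref{lem:peak}, and D from \eqref{eq:freq}. Write $\gamma=\gamma_{\min}$. Since $\lambda_s=\sigma(\gamma)$ and $\kappa(\gamma)<1\le\rho$,
\begin{equation}\label{eq:key}
0<\gamma\le\ell,\qquad \lambda_s\gamma\kappa^{3/2}(\gamma)>\sqrt\rho\,w .
\end{equation}
We measure the state by $R=(x\T Ax/a_{\min})^{1/2}$, for which
\begin{equation}\label{eq:R}
\|x\|\le R\le\sqrt\rho\,\|x\|,\qquad \|Ax\|\le a_{\min}\sqrt\rho\,R .
\end{equation}

\emph{Step 1: location of the sublevel sets.} We have $V=\int_0^1x\T Ah(\tau x)\,d\tau$. For $\delta\in\Omega$, apply \eqref{eq:sector} to $\tau x$. The integrand lies between $0$ and $\tau a_{\min}R^2$, and it is at least $a_{\min}R\,s(\tau R)$ while $\tau R\le\ell$. Hence
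\begin{equation}\label{eq:V}
a_{\min}\int_0^{\min\{R,\ell\}}s(r)\,dr\le V\le\frac{a_{\min}}2R^2 .
\end{equation}
As $\kappa$ decreases strictly, $\int_0^cs(r)\,dr>cs(c)/2$ for $0<c\le\ell$. We use this for $c=\gamma$ and for $c=2\ell-\gamma_s$. In the second case $s(c)=s(\gamma_s)$, and we get
\[
\int_0^\ell s(r)\,dr>\frac c2\,s(c)+(\ell-c)s(c)=\frac{\gamma_s}2\,s(\gamma_s).
\]
Since $f(r)=a_{\min}rs(r)/2$, the lower bound in \eqref{eq:V} yields
\begin{equation}\label{eq:where}
R<\gamma\ \text{on }W_V(f(\gamma)),\qquad R<\ell\ \text{on }W_V(f(\gamma_s)).
\end{equation}
In particular, $W_V(f(\gamma_s))$ lies in the interior of $\Omega$.

\emph{Step 2: decrease of the energy.} Let $z$ be the orthogonal projection of $h=h(x)$ onto $\im Q=\im(AB\T)$. This subspace contains both $AB\T D^{-1}p$ and $Ax$. Therefore
\begin{equation}\label{eq:Vdot}
\dot V=-h\T Qh+h\T AB\T D^{-1}p\le-\|z\|\big(\lambda_s\|z\|-w\big).
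\end{equation}
On the band $f(\gamma)\le V\le f(\gamma_s)$ in $\Omega$, \eqref{eq:V} and \eqref{eq:where} give $\gamma\sqrt{\kappa(\gamma)}\le R<\ell$. There, by \eqref{eq:sector}, Cauchy--Schwarz and \eqref{eq:R},
\[
a_{\min}R\,s(R)\le x\T Ah=(Ax)\T z\le a_{\min}\sqrt\rho\,R\,\|z\| .
\]
Since $s$ increases on $[0,\ell]$, and $\kappa\le1$ decreases,
\[
\sqrt\rho\,\|z\|\ge s(R)\ge s\big(\gamma\sqrt{\kappa(\gamma)}\big)\ge\gamma\kappa^{3/2}(\gamma).
\]
By \eqref{eq:key}, $\lambda_s\|z\|>w$ on the whole band.

Now \eqref{eq:Vdot} and Lemma~\ref{lem:trap} give B, with cohesiveness because $\|x\|\le R<\ell<\pi-\bar\delta_l$. If $\|x\|\le\gamma_r$, then $\delta\in\Omega$ and $V\le a_{\min}\rho\gamma_r^2/2=f(\gamma_s)$ by \eqref{eq:R} and \eqref{eq:V}. Together with B and \eqref{eq:where}, this gives C. \eproof

Steps 1 and 2 use nothing about $\gamma$ and $w$ beyond \eqref{eq:key}, so they also prove the following.

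\begin{corollary}\label{cor:better}
Under Assumption~\ref{ass}, let $w\ge0$ and let $\gamma$ satisfy \eqref{eq:key}. Then B--D of Theorem~\ref{thm:II} hold with $\gamma$ in place of $\gamma_{\min}$. Along the solutions in B, $|\theta_i-\theta_j|<\ell+\bar\delta_l=\pi/2$ on every line at all times. The choice $\gamma=\gamma^*$ is admissible as soon as
\begin{equation}\label{eq:better}
\lambda_s>\kappa(\gamma^*)\,\lambda_{cr}/\rho .
\end{equation}
\end{corollary}

\begin{remark}
The argument in \cite{ZH} reaches energy levels up to the maximum of $f$ on $[\gamma_{\min},\gamma_{\max}]$, and identifies this maximum with $f(\gamma_s)$. That requires $\gamma_s\le\gamma_{\max}$, which fails near the threshold: as $\lambda_s\downarrow\lambda_{cr}$, we have $\gamma_{\max}\to\gamma^*<\gamma_s$. Steps 1 and 2 do not involve $\gamma_{\max}$, so they establish the stated range of levels in this case too.
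\end{remark}

\section{Non-disturbance Case: Region of Attraction}\label{sec:roa}
The same inequalities give \cite[Theorem 6.2]{ZH} and, for $n\ge3$, \cite[Theorem 6.1]{ZH}. The latter is stated with the radius $\min\{2\ell,\pi-\bar\delta_c\}$ in place of $2\ell$.

\begin{corollary}
Under Assumption~\ref{ass}, let $B\T D^{-1}p\equiv0$, as is the case when $p\equiv0$.
\begin{itemize}
\item[A.] For $0\le\chi\le f(\gamma_s)$, the set $W_V(\chi)$ is positively invariant, and $x(t)\to0$ for solutions starting in it. This includes all solutions with $\|x(t_0)\|\le\gamma_r$.
\item[B.] If $n\ge3$, the same holds for $W_U(\chi)$ with $0\le\chi\le f_c(2\ell)$. This includes all solutions with $\|x_c(t_0)\|\le2\ell/\sqrt{\rho_d}$.
\end{itemize}
\end{corollary}

\proofnow Here $w=w_c=0$. For A, every $\gamma\in(0,\ell]$ satisfies \eqref{eq:key}, so we let $\gamma\downarrow0$ in Corollary~\ref{cor:better}. For B, \eqref{eq:FI} gives $F>0$ on $0<U\le f_c(2\ell)$, so we let $\chi_1\downarrow0$ in Lemma~\ref{lem:trap} and use \eqref{eq:Ubounds}. In both cases the set at level $0$ is an intersection of invariant sets. \eproof

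\section{Numerical Example}\label{sec:num}
For their first parameter set on the IEEE 9-bus network, Zhu and Hill report $\rho=2.9474$, $\lambda_s=32.6285$ and $\lambda_{cr}=47.5875$ \cite[Section VII]{ZH}. The hypothesis of Theorem~\ref{thm:II} therefore fails. With these reported values, the right side of \eqref{eq:better} is below $47.5875/2.9474<16.15$. Corollary~\ref{cor:better} thus certifies synchronization from every initial state in $W_V(f(\gamma_s))$, and it still does so if the disturbance is doubled.

\section{Conclusion}\label{sec:end}
The line criterion of Zhu and Hill follows from an area estimate for one scalar function and a Cauchy--Schwarz estimate in one fixed subspace. Together they show that the energy decreases on the entire band of levels in the theorem. The argument also gives a smaller critical value and keeps all line angles below $\pi/2$ along the certified trajectories.

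\appendix
\noindent\textbf{Proof of Lemma \ref{lem:peak}:}
On $(0,\pi/2)$ we have $(\log\sinc u)''=u^{-2}-\sin^{-2}u<0$ and $(\log\cos u)''=-\cos^{-2}u<0$. Hence $\log r+m\log\kappa(r)$ is strictly concave on $(0,2\ell)$, and it tends to $-\infty$ at both ends. It equals $(1-m)\log r+m\log s(r)$, whose derivative vanishes exactly when \eqref{eq:peak} holds. \eproof

\noindent\textbf{Proof of Lemma \ref{lem:trap}:}
The set $W_J(\chi)$ is closed. Each of its boundary points is interior to $\Omega$ and so has $J=\chi$. Near such a point $F>0$, so $J$ decreases along solutions and no solution can exit there. On the band, $x$ ranges over a compact set, so $F\ge\varepsilon$ for some $\varepsilon>0$. A solution starting in $W_J(\chi)$ therefore reaches the invariant set $W_J(\chi_1)$ within time $(\chi-\chi_1)/\varepsilon$. \eproof

\end{document}
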